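\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\operatorname}
\numberwithin{equation}{section}

\begin{document}

\title{The Lorentzian Lasry--Lions regularization as a limit of linear waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Riemannian Lax--Oleinik semigroup is the Cole--Hopf limit of the heat semigroup. We find a linear semigroup that plays this role for the cost $-t^{1-p}\ell^p$, $0<p<1$, on any globally hyperbolic spacetime. It is generated by a fractional power of the retarded Green operator $G$ of the wave equation. A forward step followed by a local backward step produces functions with Hessian bounds independent of the temperature, and these converge to the Lasry--Lions regularization $\hat T_s\circ T_tu$ studied by Metsch. There is no maximum principle to rely on: on $n$-dimensional Minkowski space, positive convolution semigroups with the right limit exist if and only if $p\ge\frac{n-2}{n-1}$. We use instead a Lorentzian Varadhan formula. The kernel $G^a(x,y)$ is positive for large $a$ at every chronological pair, cut points included, and $|\Gamma(2a)G^a(x,y)|^{1/2a}\to\ell(x,y)$.
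\end{abstract}

\tableofcontents

\section{Introduction}

Let $u:\R^n\to\R$ be bounded and continuous, and let $\Psi^\ep_t:=e^{\ep t\Delta/2}e^{-u/\ep}$. As the temperature $\ep$ tends to $0$,
\begin{align}
-\ep\log\Psi^\ep_t(y)\longrightarrow T_tu(y)=\inf_x\Bigl(u(x)+\frac{|x-y|^2}{2t}\Bigr).\label{hopf}
\end{align}
This is the Cole--Hopf limit \cite{Hopf}. The theorem of Lasry and Lions \cite{LL}, that $\hat T_s\circ T_tu$ is $C^{1,1}$ for $0<s<t$, can already be seen before taking the limit. Indeed, the functions
\begin{align}
w^\ep:=\ep\log e^{\ep s\Delta/2}\bigl(1/\Psi^\ep_t\bigr)\quad\text{satisfy}\quad-\frac1s\le\nabla^2w^\ep\le\frac1{t-s}\label{euclid}
\end{align}
by the inequalities of H\"older and Pr\'ekopa, and they converge to $\hat T_s\circ T_tu$. On a closed Riemannian manifold, \eqref{hopf} follows from Varadhan's formula for the heat kernel \cite{Varadhan}, and the Lasry--Lions theorem for small $s$ is due to Bernard \cite{Bernard}.

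Metsch \cite{Metsch} recently carried the Lasry--Lions theorem over to globally hyperbolic spacetimes. He showed that $\hat T_s\circ T_tu$ is $C^{1,1}_{loc}$ near $y_0$, for $t$ near $t_0$ and small $s$, provided that $Tu$ is locally semiconcave near $(t_0,y_0)$ with timelike superdifferentials there. The Lorentzian Lax--Oleinik semigroup is also used in dynamical optimal transport \cite{GRZ}.

This paper asks whether these Lorentzian objects come from a linear evolution, as in \eqref{hopf} and \eqref{euclid}. One cannot just replace $\Delta$ by the wave operator, since the resulting heat equation is ill-posed. We show that the answer is nevertheless yes, although in general the evolution cannot preserve positivity.

\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n\ge2$, with time separation $\ell$ (equal to $0$ outside $J^+$), and let $0<p<1$. As in \cite{Metsch}, put $c_t:=-t^{1-p}\ell^p$ on $J^+$, $c_t:=+\infty$ elsewhere, and
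\[
T_tu(y):=\inf_{x\in J^-(y)}\bigl(u(x)+c_t(x,y)\bigr),\qquad
\hat T_su(y):=\sup_{z\in J^+(y)}\bigl(u(z)-c_s(y,z)\bigr).
\]
The Lagrangian is $L(y,v)=-|v|_g^p$ on the future cone $\C$. On the interior of the dual cone $\C^*=\{g(v,\cdot)\mid v\in\C\}$, its Hamiltonian is
\[
H(\xi)=\theta|\xi|_g^{-\beta},\qquad\beta:=\frac p{1-p},\qquad\theta:=(1-p)p^\beta.
\]

Let $P:=\Box+q$, where $\Box:=-\op{div}\op{grad}$ and $q$ is any smooth real function, for instance $0$. Let $G$ be the retarded Green operator of $P$. In Section \ref{secG} we construct its powers $G^a$, $a\ge0$. We also find a number $b=b(n)$ such that, for $a\ge b$,
\[
G^a\phi(y)=\int_MG^a(x,y)\phi(x)\,d\op{vol}_g(x)
\]
with a real $C^2$ kernel that vanishes outside $I^+$. Replacing $|\xi|_g^2$ by $\ep^2P$ in $H$ leads to the following definition.

\begin{definition}[The linear semigroup]
For $\ep,t>0$ put $\lambda:=\theta t\ep^{-1-\beta}$ and
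\[
S^\ep_t:=\exp\bigl(\lambda G^{\beta/2}\bigr),\qquad K^\ep_t(x,y):=\sum_{j\ge0}\frac{\lambda^j}{j!}\,G^{b+j\beta/2}(x,y).
\]
\end{definition}

Thus $K^\ep_t$ is the kernel of $S^\ep_tG^b$. The fixed factor $G^b$ is there to give meaning to point values, since $S^\ep_t$ is not smoothing. For $p=2/3$ the underlying equation is local:
\[
\ep^3P\,\partial_t\Psi=\tfrac4{27}\Psi.
\]

A closed set $A\subseteq M$ is \emph{past compact} if $A\cap J^-(y)$ is compact for all $y$.

\begin{definition}[Admissible data]
A pair $(u,\nu)$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item $u:M\to\R\cup\{+\infty\}$ is lower semicontinuous and equals $+\infty$ outside a past compact set $A$;
\item $\nu$ is a Radon measure that gives positive mass to every non-empty set of the form $O\cap\{u<c\}$, with $O$ open and $c\in\R$.
\end{enumerate}
We then set
\[
\Psi^\ep_t(y):=\int_AK^\ep_t(x,y)\,e^{-u(x)/\ep}\,d\nu(x).
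\]
We denote by $\Omega$ the set of $(t,y)\in(0,\infty)\times M$ such that $T_tu(y)$ is finite and all its minimizers lie in $I^-(y)$.
\end{definition}

Condition (b) holds if $u$ is continuous on $A=\op{supp}\nu$. Every $u$ as in (a) admits some $\nu$: take a countable dense subset of the graph of $u$ and put summable masses at its base points. The set $\Omega$ is open, and it contains $(t,y)$ whenever $T_tu$ is Lipschitz near $y$ (Lemma \ref{omega}). In particular it contains all points at which the hypotheses of \cite[Theorem 1.1]{Metsch} hold.

Derivatives are measured with an auxiliary Riemannian metric $h$. Our main result is the Lorentzian form of \eqref{hopf} and \eqref{euclid}.

\begin{theorem}[Lasry--Lions regularization at positive temperature]\label{main}
Let $(u,\nu)$ be admissible.
\begin{enumerate}[(i)]
\item On each compact subset of $\Omega$ we have $\Psi^\ep_t(y)>0$ for small $\ep$, and
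\[
u^\ep_t:=-\ep\log\Psi^\ep_t\longrightarrow T_tu\quad\text{uniformly as }\ep\to0.
\]
Moreover $|\nabla u^\ep_t|\le C$ and $\nabla^2u^\ep_t\le Ch$ there, with $C$ independent of $\ep$.
\item Let $(t_0,y_0)\in\Omega$. There are neighbourhoods $I$ of $t_0$ and $V\Subset V_0$ of $y_0$, and constants $s_0,C>0$, with the following property. For $t\in I$, $0<s\le s_0$ and $0<\ep\le\ep_0(s)$, the function
\[
w^\ep_{s,t}(y):=\ep\log\int_{V_0}\frac{K^\ep_s(y,z)}{\Psi^\ep_t(z)}\,d\op{vol}_g(z)
\]
is well defined and $C^2$ on $V$, with
\[
-\frac Cs\,h\le\nabla^2w^\ep_{s,t}\le Ch.
\]
As $\ep\to0$, it converges to $\hat T_s\circ T_tu$ in $C^1_{loc}(V)$.
\end{enumerate}
\end{theorem}

The difficulty is that the kernels have no sign, so that cancellations could destroy the limit. They are excluded by our second result.

\begin{theorem}[A Lorentzian Varadhan formula]\label{varadhan}
Locally uniformly on $M\times M$,
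\[
\ell(x,y)=\lim_{a\to\infty}\bigl|\Gamma(2a)\,G^a(x,y)\bigr|^{1/2a}.
\]
For every compact $Q\subseteq I^+$ there is $C$ such that
\begin{align}
a^{-C}\le\frac{\Gamma(2a)\,G^a(x,y)}{\ell(x,y)^{2a}}\le a^C\qquad\text{for all }(x,y)\in Q,\ a\ge C.\label{twosided}
\end{align}
In particular, $G^a$ is positive on $Q$ for large $a$.
\end{theorem}

Nothing is assumed about curvature, completeness, conjugate points or cut points. Our third result shows that signed kernels are needed even in flat space.

\begin{theorem}[The threshold for positivity]\label{threshold}
On $n$-dimensional Minkowski space the following are equivalent.
\begin{enumerate}[(i)]
\item There are convolution semigroups $(\mu^\ep_t)_{t>0}$ of positive Radon measures, one for each $\ep>0$, such that $-\ep\log(\mu^\ep_t*e^{-u/\ep})\to T_tu$ pointwise, for all $t>0$ and all linear $u$ with $du\in\op{int}(\C^*)$.
\item $p\ge\frac{n-2}{n-1}$.
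\end{enumerate}
\end{theorem}

In four dimensions the threshold is $p=2/3$, where the generator is a multiple of $G$ itself.

\subsection{Discussion}

(1) Theorem \ref{main}(ii) gives back the $C^{1,1}_{loc}$ conclusion of \cite{Metsch} for admissible data, by a proof that does not use the Hamiltonian flow. Metsch's theorem also covers other data and families of data, which we do not treat. Our support condition is implied by the causal compactness in his sufficient criterion \cite[Theorem 4.2]{Metsch}. Integrating over $V_0$ only corresponds to his local backward semigroup, and we borrow his argument for comparing it with the global one. Some restriction of this kind is needed, because $\Psi^\ep_t$ can vanish outside $\Omega$. For example, if $A=\{x\}$, then $\Psi^\ep_t=0$ on $\partial J^+(x)$, although $T_tu$ is finite there.
\medskip

\noindent(2) Fractional retarded potentials go back to M.~Riesz \cite{Riesz}. Ronge \cite{Ronge} obtained the Hadamard expansion of the integer powers of $G$ in convex neighbourhoods, and this is our local input. Dang and Wrochna \cite{DW} study complex powers of the self-adjoint wave operator on scattering spaces, which are different operators. Global parametrices \cite{DH,CDD} describe the singularities of $G$ beyond convex neighbourhoods, where sign changes occur at caustics \cite{HD}. Moretti \cite{Moretti} expresses $\ell$ through the wave operator by a variational formula in the style of Connes. We have not found in the literature a global asymptotic formula for $G^a$ as $a\to\infty$, the eventual positivity of its kernel, or a linear approximation of the Lorentzian $T_t$.
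\medskip

\noindent(3) Several techniques are borrowed. Adding a space dimension to produce a mass term is Hadamard's method of descent. Reaching cut points through chains of short steps is Molchanov's method for heat kernels \cite{Molchanov}; here it must also produce the sign. Pr\'ekopa's theorem and covariance inequalities were used to bound Hessians of Euclidean entropic potentials in \cite{FGP,CP}. The number in Theorem \ref{threshold} comes from Gindikin's positivity condition for Riesz distributions \cite[Chapter VII]{FK}.

\subsection{Plan of the paper}

Section \ref{secP} lists the facts that we quote, together with two elementary lemmas. Section \ref{secG} constructs $G^a$ and proves Theorem \ref{varadhan}. Section \ref{secS} contains the proof of Theorem \ref{main}. Section \ref{secT} proves Theorem \ref{threshold} and gives a consequence for optimal transport. Three routine proofs are in the appendix.

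\section{Preliminaries}\label{secP}

The signature is $(-,+,\dots,+)$, and $|F|_2:=|F|+|\nabla F|+|\nabla^2F|$ is understood pointwise. The constants $C,c>0$ may change from line to line.

We use the following standard facts. The set $J^+$ is closed, $\ell$ is continuous and satisfies the reverse triangle inequality, causally related points are joined by a maximizing geodesic, and maximizing curves are pregeodesics. The family $(T_t)$ is a semigroup \cite[Section 2.2]{Metsch}, and $\partial_v^2L$ is positive definite on $\op{int}(\C)$ \cite[Lemma 3.1]{McCann}.

Causal geodesics $\gamma:[0,1]\to M$ with endpoints in a given compact set have uniformly bounded $h$-speed. Otherwise a limit of normalized velocities would generate a causal geodesic imprisoned in a compact set.

\subsection{Green operators}

We quote three results on an operator $P=\Box+q$ on a globally hyperbolic spacetime of any dimension $n'$.

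\begin{enumerate}
\item[(G1)] Let $A$ be past compact, and let $\mathcal E_A$ be the Fr\'echet space of smooth complex functions supported in $J^+(A)$. Then $P$ is a topological automorphism of $\mathcal E_A$ with inverse $G$. This also holds for complex $q$ \cite{BGP,Baer}.

\item[(G2)] On distributions with past compact support, $G$ maps $H^r_{loc}$ continuously to $H^{r+1}_{loc}$ for all $r\in\R$ \cite[Theorem 6.5.3]{DH}. The map $x\mapsto\delta_x$ is $C^k$ into $H^{-r}$ when $r>k+n'/2$. Hence $G^m$ has a $C^k$ kernel for integers $m>2k+n'$. This kernel is supported in $J^+$.

\item[(G3)] Let $m>n'/2$ and $k$ be positive integers. Every point has a neighbourhood $U$ such that, on $U\times U$,
\[
G^m(x,y)=\ell(x,y)^{2m-n'}\,\Xi(x,y)+E(x,y).
\]
Here $E$ is $C^k$ and supported in $J^+$, and $\Xi$ is smooth and positive on $J^+\setminus I^+$.
\end{enumerate}

Statement (G3) is a truncation of the expansion $G^m\sim\sum_j\binom{m+j-1}jV^jR_+(2m+2j)$ in orders of differentiability \cite{Ronge}. In it, $R_+(2m+2j)$ is a positive multiple of $\ell^{2m+2j-n'}$, the Hadamard coefficients $V^j$ are smooth, and $V^0>0$.

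\subsection{Two lemmas on Laplace's method}

\begin{definition}[Tame functions]
Let $\Lambda\ge1$. A $C^2$ function $F$ is \emph{$\Lambda$-tame at $y$} if $F(y)>0$, $|\nabla\log F(y)|\le\Lambda$ and $\nabla^2\log F(y)\ge-\Lambda h$.
\end{definition}

\begin{lemma}[Mixtures and perturbations]\label{tame}
All statements refer to a fixed point $y$.
\begin{enumerate}[(i)]
\item Let $F=\int k_\omega\,d\nu(\omega)>0$, where $k_\omega(y)>0$ and we may differentiate twice under the integral. With respect to the probability measure $k_\omega(y)\,d\nu(\omega)/F(y)$,
\[
\nabla\log F=\mathbb E[\nabla\log k_\omega],\qquad\nabla^2\log F=\mathbb E[\nabla^2\log k_\omega]+\op{Cov}(\nabla\log k_\omega).
\]
In particular, $F$ is $\Lambda$-tame if all $k_\omega$ are.
\item If $F_1$ is $\Lambda$-tame and $|F_2|_2\le F_1/(2\Lambda)$, then $F_1+F_2$ is $16\Lambda$-tame.
\item If $F_1>0$, $|F_1|_2\le\Lambda F_1$ and $|F_2|_2\le\delta F_1$ with $\delta\le\frac12$, then
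\[
|\log(F_1+F_2)-\log F_1|_2\le C\delta\Lambda^2.
\]
\end{enumerate}
\end{lemma}

We shall often split an integral as $F_1+F_2$ according to a set that depends on $y$. That set is always kept fixed when we differentiate at $y$.

For $w>0$ define
\[
a_j:=b+\frac{j\beta}2,\qquad\omega_j(w):=\frac{w^j\,a_j^{(n-1)/2}}{j!\,\Gamma(2a_j)},\qquad j_*:=(\beta^{-\beta}w)^{1/(1+\beta)}.
\]
Let $\mathcal J:=\{j\mid|j-j_*|\le j_*/2\}$ and $\Phi(w):=\sum_{j\in\mathcal J}\omega_j(w)$.

\begin{lemma}[The model series]\label{series}
As $w\to\infty$:
\begin{enumerate}[(i)]
\item $\log\Phi(w)=(1+\beta)j_*+O(\log j_*)$.
\item For each $k$, we have $\sum_{j\notin\mathcal J}(1+j)^k\omega_j(w)=O(e^{-cj_*}\Phi(w))$.
\item For the weights $\omega_j/\Phi$ on $\mathcal J$, the first two moments of $(j-j_*)/\sqrt{j_*}$ tend to $0$ and $1/(1+\beta)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

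\section{Powers of the retarded Green operator}\label{secG}

\subsection{Construction and upper bound}

Consider $\tilde M:=M\times\R$ with the metric $g+dr^2$ and the operator $\tilde P:=P-\partial_r^2$. A curve $(\gamma,r)$ is future causal if and only if $\gamma$ is future causal and $|\dot r|\le|\dot\gamma|_g$. Therefore
\begin{align}
(y,r)\in J^+((x,0))\iff y\in J^+(x)\text{ and }|r|\le\ell(x,y),\label{cone}
\end{align}
and the time separation of such a pair is $(\ell(x,y)^2-r^2)^{1/2}$. It follows that $\tilde M$ is globally hyperbolic, and that $A\times\R$ is past compact if $A$ is.

Let $\tilde G$ and $R(z)$ be the retarded Green operators of $\tilde P$ and $P-z$, where $z\in\mathbb C$. Applying $\tilde P$ to both sides and using (G1), we see that
\begin{align}
\tilde G(\phi\otimes e^{-\zeta r})=(R(\zeta^2)\phi)\otimes e^{-\zeta r},\qquad\phi\in\mathcal E_A,\ \zeta\in\mathbb C.\label{descent}
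\end{align}
Since $\tilde G$ is continuous, $R(z)\phi$ is an entire function of $z$. For the same reason, each seminorm of $R(\zeta^2)\phi$ is bounded in a strip $|\op{Re}\zeta|\le c$ by a power of $1+|\zeta|$ times a seminorm of $\phi$. Insert this in the identity
\[
R(z)=-\sum_{j<N}z^{-j-1}P^j+z^{-N}R(z)P^N
\]
with $N$ large. For every $c>0$ and every continuous seminorm $\|\cdot\|$ on $\mathcal E_A$, we obtain another one, $\|\cdot\|'$, such that
\begin{align}
\|R(z)\phi\|\le(1+|z|)^{-1}\|\phi\|'\qquad\text{for }z=\zeta^2,\ |\op{Re}\zeta|\le c.\label{resolvent}
\end{align}

\begin{definition}[Fractional powers]
Let $\mathcal P_c$ be the parabola $\tau\mapsto(c+i\tau)^2$, $\tau\in\R$, with $c>0$. We set $G^0:=\op{Id}$ and, using the principal branch,
\[
G^a\phi:=\frac1{2\pi i}\int_{\mathcal P_c}z^{-a}R(z)\phi\,dz,\qquad a>0.
\]
\end{definition}

\begin{lemma}[Semigroup law]\label{law}
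The operator $G^a$ is continuous on $\mathcal E_A$ and independent of $c$. It is the usual power when $a$ is an integer, and $G^aG^{a'}=G^{a+a'}$.
\end{lemma}
\begin{proof}
This is the usual contour argument; see Appendix \ref{app}.
\end{proof}

Fix $m:=n+6$ and $b:=m+1$. By (G2), $\tilde G^m$ has a real $C^2$ kernel. It is invariant under translations in $r$, so it is determined by
\[
W(x,y,r):=\tilde G^m\bigl((x,0),(y,r)\bigr).
\]

\begin{proposition}[The kernel as a moment]\label{moment}
For $a\ge b$, the operator $G^a$ has the $C^2$ kernel
\begin{align}
G^a(x,y)=\kappa(a)\int_0^{\ell(x,y)}r^{2a-2m}\,W(x,y,r)\,dr,\quad\kappa(a):=\frac{2\,\Gamma(m)\Gamma(a-m+1)}{\Gamma(a)\Gamma(2a-2m+1)}.\label{kernel}
\end{align}
On each compact subset of $M\times M$,
\begin{align}
|G^a|_2\le\frac{Ca^m}{\Gamma(2a)}\,\ell^{2a-2m}\qquad\text{for all }a\ge b.\label{upper}
\end{align}
\end{proposition}
\begin{proof}
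The resolvent identity gives $R'=R^2$. We integrate by parts $m-1$ times. By \eqref{resolvent} there are no boundary terms, so
\[
G^a=\frac{\Gamma(m)\Gamma(a-m+1)}{\Gamma(a)}\,\frac1{2\pi i}\int_{\mathcal P_c}z^{m-1-a}R(z)^m\,dz.
\]
By \eqref{descent}, the kernel of $R(\zeta^2)^m$ is $\int e^{\zeta r}W(x,y,r)\,dr$. Substitute $z=\zeta^2$, and use Fubini's theorem with the absolutely convergent integral
\[
\frac1{2\pi i}\int_{\op{Re}\zeta=c}\zeta^{2m-2a-1}e^{\zeta r}\,d\zeta=\frac{r_+^{2a-2m}}{\Gamma(2a-2m+1)}.
\]
This gives \eqref{kernel} with upper limit $\infty$. In that form we may differentiate twice under the integral. By \eqref{cone}, $W$ and its derivatives vanish for $r>\ell(x,y)$. Finally, $\kappa(a)\Gamma(2a)\sim4^m\Gamma(m)a^m$ as $a\to\infty$, which yields \eqref{upper}.
\end{proof}

By \eqref{upper}, the series defining $K^\ep_t$ converges in $C^2_{loc}$. The same proof with larger $m$ bounds any given number of derivatives of $G^a$ for large $a$. Hence the exponential series for $S^\ep_t$ converges on $\mathcal E_A$, and it defines a semigroup by Lemma \ref{law}.

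\subsection{Asymptotics near the diagonal}

Apply (G3) on $\tilde M$ with $k=m+3$. Call an open set $U\subseteq M$ \emph{small} if it has the following two properties.
\begin{itemize}
\item For some $\delta>\sup_{U\times U}\ell$, the expansion (G3) holds on the subset $U\times(-\delta,\delta)$ of $\tilde M$.
\item $U$ lies in a convex normal neighbourhood, and on $J^+\cap(U\times U)$ the function $\ell^2$ equals the smooth function $\sigma(x,y):=-g(\exp_x^{-1}y,\exp_x^{-1}y)$.
\end{itemize}
By strong causality, every point has a small neighbourhood. Let $\mathcal O$ be the union of the sets $I^+\cap(U\times U)$ over all small $U$. It is open, and $\ell$ is smooth and positive on it.

\begin{lemma}[Short timelike steps]\label{local}
On $\mathcal O$ we have
\[
\Gamma(2a)\,G^a=a^{(n-1)/2}\,\ell^{2a}B_a,
\]
where $B_a$ converges in $C^2_{loc}(\mathcal O)$ to a positive function as $a\to\infty$.
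\end{lemma}
\begin{proof}
Put $d:=m-\frac{n+1}2$, and let $(x,y)$ range over a compact subset of $I^+\cap(U\times U)$ with $U$ small. For $0\le\rho\le1$, (G3) gives
\[
W(x,y,\ell\rho)=\ell^{2d}(1-\rho^2)^d\,\Xi(x,y,\ell\rho)+E(x,y,\ell\rho),\qquad\Xi(x,y,\ell)>0.
\]
The last summand is $C^{m+3}$ in $(x,y,\rho)$ and vanishes for $\rho>1$. By Taylor's theorem it is $O((1-\rho)^{d+1})$, and so are its first two derivatives in $(x,y)$. Hence the functions
\[
Y_\rho(x,y):=(1-\rho^2)^{-d}\,W(x,y,\ell\rho),\qquad0\le\rho<1,
\]
are bounded in $C^2$, and they converge in $C^2$ to $\ell^{2d}\,\Xi(x,y,\ell)>0$ as $\rho\to1$. Now \eqref{kernel} reads
\[
G^a=\kappa(a)\,\ell^{2a-2m+1}\int_0^1Y_\rho\;\rho^{2a-2m}(1-\rho^2)^d\,d\rho.
\]
The measure $\rho^{2a-2m}(1-\rho^2)^d\,d\rho$ has mass asymptotic to $\frac12\Gamma(d+1)a^{-d-1}$, and after normalization it converges weakly to $\delta_1$. Since $\kappa(a)\Gamma(2a)\sim4^m\Gamma(m)a^m$ and $m-d-1=\frac{n-1}2$, the lemma follows.
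\end{proof}

\subsection{Proof of Theorem \ref{varadhan}}

We prove slightly more, for use in the next section.

\begin{proposition}[Absence of cancellations]\label{chain}
Let $Q\subseteq I^+$ be compact. There is $C$ such that, for $a\ge C$ and $(x,y)\in Q$, the bounds \eqref{twosided} hold and $G^a(x,\cdot)$ is $Ca$-tame at $y$.
\end{proposition}
\begin{proof}
The maximizing geodesics $\gamma:[0,1]\to M$ with $(\gamma_0,\gamma_1)\in Q$ are timelike, stay in a compact set and have bounded $h$-speed. We can therefore fix $N\ge2$ such that $(\gamma_{(i-1)/N},\gamma_{i/N})\in\mathcal O$ for all these geodesics and all $i=1,\dots,N$.

Consider the compact set of chains $(z_0,\dots,z_N)$ with $(z_0,z_N)\in Q$ and $z_i\in J^+(z_{i-1})$. On it define the continuous function
\[
\Theta:=\frac N{\ell(z_0,z_N)}\prod_{i=1}^N\ell(z_{i-1},z_i)^{1/N}.
\]
The arithmetic--geometric mean inequality and the reverse triangle inequality give $\Theta\le1$. If $\Theta=1$, then every step has length $\ell(z_0,z_N)/N$. Joining the points by maximizing geodesics then gives a maximizing curve, so $z_i=\gamma_{i/N}$ for one of the geodesics above. By compactness there are $\eta\in(0,1)$ and a compact set $Q'\subseteq\mathcal O$ such that
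\begin{align}
\Theta\ge1-\eta\quad\Longrightarrow\quad(z_{i-1},z_i)\in Q'\text{ for all }i.\label{goodchain}
\end{align}

Fix $(x,y)\in Q$, and write $z_0=x$, $z_N=y$ and $\ell=\ell(x,y)$. For $a\ge Nb$, Lemma \ref{law} gives
\[
G^a(x,y)=\int_{M^{N-1}}\prod_{i=1}^NG^{a/N}(z_{i-1},z_i)\,dz_1\cdots dz_{N-1}=F_1+F_2.
\]
Here $F_1$ is the integral over the chains with $\Theta\ge1-\eta$, and $F_2$ is the rest. By Stirling's formula, $\Gamma(2a)/\Gamma(2a/N)^N$ lies between $a^{-C}N^{2a}$ and $a^CN^{2a}$ for large $a$.

By \eqref{upper}, the integrand and its first two derivatives in $y$ vanish unless the $z_i$ form a chain. On chains they are bounded by $a^C\,\Gamma(2a/N)^{-N}(\Theta\ell/N)^{2a-2mN}$. Thus
\begin{align}
|F_2|_2\le a^C(1-\eta)^{2a}\,\frac{\ell^{2a}}{\Gamma(2a)}.\label{F2}
\end{align}

By \eqref{goodchain} and Lemma \ref{local}, every factor in the integrand of $F_1$ is positive for large $a$. The integrand is at least $a^{-C}(\Theta\ell)^{2a}/\Gamma(2a)$, and it is $Ca$-tame at $y$. Choose a maximizing geodesic $\gamma$ from $x$ to $y$. Since the time separation is smooth near $Q'$, all points with $d_h(z_i,\gamma_{i/N})\le1/a$ form chains with $\Theta\ge1-C/a$. These chains fill a set of volume at least $a^{-C}$. Hence
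\begin{align}
F_1\ge a^{-C}\,\frac{\ell^{2a}}{\Gamma(2a)}.\label{F1}
\end{align}

All constants are uniform on $Q$. The lower bound in \eqref{twosided} follows from \eqref{F2} and \eqref{F1}, and the upper bound from \eqref{upper}. Tameness follows from Lemma \ref{tame}(i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{varadhan}]
It remains to check the limit on a compact subset of $M\times M$. Let $\delta>0$. Where $\ell\ge\delta$, the convergence is uniform by \eqref{twosided}. Where $\ell\le\delta$, estimate \eqref{upper} gives $|\Gamma(2a)G^a|^{1/2a}\le2\delta$ for large $a$.
\end{proof}

\section{The linear semigroup -- Proof of Theorem \ref{main}}\label{secS}

\subsection{The kernel}

Write $c^\ep_t:=-\ep\log K^\ep_t$ wherever $K^\ep_t>0$.

\begin{proposition}[Convergence to the minimal action]\label{K}
The following statements hold as $\ep\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.
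\begin{enumerate}[(i)]
\item Outside $I^+$ we have $|K^\ep_t|_2=0$. On a compact subset of $M\times M$, and for any $\eta>0$, we eventually have $|K^\ep_t|_2\le\exp\bigl((t^{1-p}\ell^p+\eta)/\ep\bigr)$.
\item On a compact subset of $I^+$, the function $K^\ep_t(x,\cdot)$ is eventually $C/\ep$-tame at $y$, and $c^\ep_t\to c_t$ uniformly.
\item $c^\ep_t\to c_t$ in $C^2_{loc}(\mathcal O)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $k_j:=\lambda^jG^{a_j}/j!$ be the terms of the series. By \eqref{upper}, on a compact set,
\begin{align}
|k_j|_2\le C(1+j)^m\,\omega_j(\lambda\ell^\beta).\label{terms}
\end{align}
For $w=\lambda\ell^\beta$, the definitions of $\beta$ and $\theta$ give
\begin{align}
(1+\beta)j_*=t^{1-p}\ell^p/\ep.\label{peak}
\end{align}

(i) The first claim follows from \eqref{upper}. Each $\omega_j$ is non-decreasing, so we may replace $\ell$ by $\max\{\ell,\delta\}$ in \eqref{terms}. Now sum over $j$, use Lemma \ref{series}(i), (ii) and \eqref{peak}, and take $\delta$ small.

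(ii) At the given point, split $K^\ep_t=F_1+F_2$ with $F_1:=\sum_{j\in\mathcal J}k_j$. For $j\in\mathcal J$, the number $a_j$ is comparable to $1/\ep$. By Proposition \ref{chain} these $k_j$ are $C/\ep$-tame, and $\ep^C\Phi\le F_1\le\ep^{-C}\Phi$. By \eqref{terms} and Lemma \ref{series}(ii), $|F_2|_2\le e^{-c/\ep}\Phi$. The claims follow from Lemma \ref{tame}(i), (ii), Lemma \ref{series}(i) and \eqref{peak}.

(iii) We use the same splitting and differentiate in both variables. Since $|F_1|_2\le\ep^{-C}F_1$, Lemma \ref{tame}(iii) allows us to ignore $F_2$. By Lemma \ref{local}, $k_j=\omega_j(\lambda\ell^\beta)\,\ell^{2b}B_{a_j}$. Hence, uniformly for $j\in\mathcal J$,
\[
\frac{k_j}{F_1}=(1+o(1))\,\frac{\omega_j}\Phi,\qquad\nabla^i\log k_j=\beta j\,\nabla^i\log\ell+O(1)\quad(i=1,2).
\]
Lemma \ref{tame}(i) and Lemma \ref{series}(iii) now give
\begin{align*}
\nabla\log F_1&=\beta j_*\nabla\log\ell+o(j_*),\\
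\nabla^2\log F_1&=\beta j_*\Bigl(\nabla^2\log\ell+\frac\beta{1+\beta}\,\nabla\log\ell\otimes\nabla\log\ell\Bigr)+o(j_*).
\end{align*}
We have $\beta/(1+\beta)=p$ and $\ep\beta j_*=p\,t^{1-p}\ell^p$. After multiplication by $\ep$, the main terms are therefore the first and second derivatives of $t^{1-p}\ell^p$.
\end{proof}

\subsection{The forward step}

Fix an admissible pair $(u,\nu)$ and put $\underline u(y):=\inf_{J^-(y)}u$. Note that $T_tu\le\underline u$.

\begin{lemma}[The set $\Omega$]\label{omega}
We have $\Omega=\{(t,y)\mid T_tu(y)<\underline u(y)\}$. This set is open, and $Tu$ is continuous on it. If $T_tu$ is finite and Lipschitz near $y$, then $(t,y)\in\Omega$.
\end{lemma}
\begin{proof}
Locally in $y$, the infima defining $Tu$ and $\underline u$ can be taken over a fixed compact subset of $A$. Since $J^+$ is closed, they are attained when finite, and both functions are lower semicontinuous.

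If $T_tu(y)<\underline u(y)$, every minimizer $x$ has $c_t(x,y)<0$. If $T_tu(y)=\underline u(y)<\infty$, a minimum point $x$ of $u$ on $J^-(y)$ is a minimizer with $c_t(x,y)=0$. This proves the first claim. At a point of $\Omega$, testing with a fixed minimizer shows that $Tu$ is upper semicontinuous. Continuity and openness follow.

Finally, suppose that a minimizer $x$ has $\ell(x,y)=0$. Let $\gamma$ be a future timelike unit speed geodesic starting at $y$. Then $\ell(x,\gamma_\tau)\ge\tau$, so $T_tu(\gamma_\tau)\le T_tu(y)-t^{1-p}\tau^p$. Hence $T_tu$ is not Lipschitz near $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\mathcal N\subseteq\Omega$ be compact. By Lemma \ref{omega} and lower semicontinuity of $\underline u$, there is $\eta>0$ with $\underline u\ge Tu+4\eta$ on $\mathcal N$. Choose $\delta>0$ such that $t^{1-p}\delta^p\le\eta$ on $\mathcal N$. Then, for $(t,y)\in\mathcal N$,
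\begin{align}
u(x)+c_t(x,y)\ge T_tu(y)+3\eta\qquad\text{whenever }\ell(x,y)<\delta.\label{gap}
\end{align}
All the sets $A\cap J^-(y)$ in question lie in one compact set $X$. Split $\Psi^\ep_t=F_1+F_2$ at $y$, where $F_1$ is the integral over $\{x\in X\mid\ell(x,y)\ge\delta\}$.

By \eqref{gap} and Proposition \ref{K}(i),
\begin{align}
|F_2|_2\le\nu(X)\exp\bigl(-(T_tu(y)+2\eta)/\ep\bigr).\label{rest}
\end{align}
The pairs $(x,y)$ occurring in $F_1$ lie in a fixed compact subset of $I^+$. By Proposition \ref{K}(ii), the kernels in $F_1$ are $C/\ep$-tame at $y$, and uniformly on $\mathcal N$,
\[
F_1=e^{o(1/\ep)}\int_{X\cap\{\ell(\cdot,y)\ge\delta\}}e^{-(u(x)+c_t(x,y))/\ep}\,d\nu(x).
\]
The integral is at most $\nu(X)e^{-T_tu(y)/\ep}$.

For a lower bound, let $0<\eta'<\eta$, and let $x_1$ be a minimizer for some $(t_1,y_1)\in\mathcal N$. By continuity of $Tu$ and of the cost, there are open neighbourhoods $O$ of $x_1$ and $O'$ of $(t_1,y_1)$ such that
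\[
u(x)+c_t(x,y)\le T_tu(y)+\eta'\qquad\text{for }x\in O\cap\{u<u(x_1)+\eta'/2\},\ (t,y)\in O'\cap\mathcal N.
\]
These $x$ form a set of positive $\nu$-measure, and by \eqref{gap} they lie in the domain of integration. Finitely many sets $O'$ cover $\mathcal N$. So the integral is at least $c(\eta')\,e^{-(T_tu(y)+\eta')/\ep}$ on all of $\mathcal N$.

Thus $-\ep\log F_1\to Tu$ uniformly on $\mathcal N$, and \eqref{rest} gives $|F_2|_2\le e^{-\eta/\ep}F_1$ for small $\ep$. Hence $u^\ep_t\to T_tu$ uniformly. By Lemma \ref{tame}(i) and (ii), $\Psi^\ep_t$ is $C/\ep$-tame at $y$, which is the claimed bound on the derivatives.
\end{proof}

\subsection{The backward step}

Fix $(t_0,y_0)\in\Omega$. We work in coordinates on a small neighbourhood $U$ of $y_0$, and $|\cdot|$ is the Euclidean norm. Since $\sigma(y,y+v)=-g_y(v,v)+O(|v|^3)$, the function
\[
\Sigma(s,y,v):=s^{-2}\sigma(y,y+sv)
\]
extends smoothly to $s=0$, with value $-g_y(v,v)$. For $y+sv\in J^+(y)\cap U$ we have
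\begin{align}
c_s(y,y+sv)=sL_s(y,v),\qquad L_s(y,v):=-\Sigma(s,y,v)^{p/2},\label{scaled}
\end{align}
and $L_0=L$ on the future cone. The last step of the next proof is taken from the proof of \cite[Theorem 4.1]{Metsch}.

\begin{lemma}[Location of the maximizers]\label{location}
There are a compact interval $I$ around $t_0$, balls $V\Subset V_0\Subset U$ centred at $y_0$ with $I\times\overline{V_0}\subseteq\Omega$, a compact convex body $\mathcal K\subseteq\op{int}(\C_{y_0})$ and $s_0,\eta>0$ with the following property. For $(s,t,y)\in(0,s_0]\times I\times\overline V$, the set $Z:=y+s\mathcal K$ lies in $V_0\cap I^+(y)$, and
\[
T_tu(z)-c_s(y,z)\le\max_{z'\in Z}\bigl(T_tu(z')-c_s(y,z')\bigr)-\eta s\qquad\text{for all }z\in J^+(y)\setminus Z.
\]
In particular, this maximum equals $\hat T_s\circ T_tu(y)$.
\end{lemma}
\begin{proof}
Near $(t_0,y_0)$ the function $Tu$ is Lipschitz, with constant $C_0$ say. In $y$ this follows from Theorem \ref{main}(i). In $t$ it holds because $\ell(x,y)$ is bounded for $x\in A$.
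\medskip

\noindent\textbf{Claim.} There is $c_0>0$ such that, for $t$ near $t_0$ and $y,z$ near $y_0$ with $z\in J^+(y)$,
\begin{align}
T_tu(z)\le T_tu(y)-c_0|z-y|.\label{steep}
\end{align}

Let $x$ be a minimizer for $T_tu(y)$, and let $\gamma:[0,1]\to M$ be a maximizing geodesic from $x$ to $y$. Its length is at least $\delta$ by \eqref{gap}, and its $h$-speed is bounded. So, for a fixed small $\tau>0$ and $x':=\gamma_{1-\tau}$, the pair $(x',y)$ stays in a compact subset of $\mathcal O$. Near that set, the differential of $\ell(x',\cdot)$ is uniformly positive on future causal vectors of Euclidean length one. A causal curve from $y$ to $z$ stays near $y_0$, by strong causality. Integrating along it gives
\[
\ell(x,z)\ge\ell(x,x')+\ell(x',z)\ge\ell(x,y)+c|z-y|.
\]
Since $T_tu(z)\le u(x)+c_t(x,z)$ and $\ell(x,z)$ is bounded, the claim follows.
\medskip

Choose $V_0$ and an open interval $I_0\ni t_0$ with $I_0\times\overline{V_0}\subseteq\Omega$, such that the Lipschitz bound and \eqref{steep} hold there. Let $I\Subset I_0$. Below, $V$ and $s_0$ are decreased as needed. Put
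\[
D(z):=s^{-1}\bigl(T_tu(z)-c_s(y,z)-T_tu(y)\bigr).
\]
For $z=y+sv\in J^+(y)\cap V_0$ we have
\[
\Sigma^{p/2}-C_0|v|\le D(z)\le\Sigma^{p/2}-c_0|v|,\qquad\Sigma\le C|v|^2.
\]
Since $p<1$, a short vector $v_0\in\op{int}(\C_{y_0})$ satisfies $3\eta:=|v_0|_g^p-C_0|v_0|>0$. Then $D(y+sv_0)\ge2\eta$ for small $V$ and $s_0$.

Conversely, $D(z)\ge\eta$ forces $\Sigma\ge\eta^{2/p}$ and $|v|<R_0$, where $R_0$ does not depend on $V$ or $s_0$. For small $V$ and $s_0$ it follows that $-g_{y_0}(v,v)>\frac12\eta^{2/p}$. The vector $v$ is future directed, since otherwise $z\in I^-(y)$. So $v$ is an interior point of the compact convex set
\[
\mathcal K:=\{v\in\C_{y_0}\mid|v|\le R_0,\ |v|_g^2\ge\tfrac12\eta^{2/p}\}.
\]
This applies in particular to $v_0$. Also $y+s\mathcal K\subseteq V_0\cap I^+(y)$ for small $V$ and $s_0$. The lemma is thus proved for $z\in V_0$.

Now let $z\in J^+(y)\setminus V_0$. A maximizing geodesic $[0,s]\to M$ from $y$ to $z$ meets $\partial V_0$ in a point $z'$, at some time $s'\in(0,s]$. The semigroup property and \eqref{steep} give
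\begin{align*}
T_tu(z)-c_s(y,z)&\le T_{t-s+s'}u(z')-c_{s'}(y,z')\\
&\le T_tu(y)+C_0s-c_0\op{dist}(V,\partial V_0)+Cs^{1-p}.
\end{align*}
Hence $D(z)<0$ if $s_0$ is small.
\end{proof}

We shall use Pr\'ekopa's theorem \cite{Prekopa}: if $f$ is concave on a product $B\times Z$ of convex sets, then $y\mapsto\log\int_Ze^{f(y,z)}\,dz$ is concave on $B$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We use the objects of Lemma \ref{location}. After shrinking $V$ and $s_0$, the functions $L_s$, $0\le s\le s_0$, are bounded in $C^2(\overline V\times\mathcal K)$ and satisfy $\partial_v^2L_s\ge4c_1>0$. In this proof, constants $C$ without a subscript are independent of $s$, $t$ and $\ep$.

Fix $s$, let $(t,y)\in I\times V$, and write $w:=\hat T_s\circ T_tu$. By part (i), $1/\Psi^\ep_t=e^{u^\ep_t/\ep}$ on $\overline{V_0}$ for small $\ep$. Let $\varrho$ be the density of $\op{vol}_g$. For $y'$ near $y$, we split the integral defining $w^\ep_{s,t}(y')$ as $F_1+F_2$, where $Z=y+s\mathcal K$ and
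\[
F_1(y'):=\int_Ze^{f^\ep(y',z)/\ep}\,dz,\qquad f^\ep(y',z):=u^\ep_t(z)-c^\ep_s(y',z)+\ep\log\varrho(z).
\]
The pairs $(y,z)$ with $y\in\overline V$ and $z\in y+s\mathcal K$ form a compact subset of $\mathcal O$, so Proposition \ref{K}(iii) applies to them. All limits below are uniform in $(t,y)$.
\medskip

\noindent\textbf{Step 1: Convergence.} On $Z$, the function $f^\ep(y,\cdot)$ converges uniformly to $T_tu-c_s(y,\cdot)$. This limit is uniformly Lipschitz and has maximum $w(y)$. As $Z$ is a translate of a fixed convex body, $\ep\log F_1(y)\to w(y)$.

By Lemma \ref{location} and Proposition \ref{K}(i),
\[
|F_2|_2(y)\le\exp\bigl((w(y)-\eta s/2)/\ep\bigr)
\]
for small $\ep$. Also $|F_1|_2\le C_s\ep^{-2}F_1$ at $y$. So $F_1+F_2>0$, and Lemma \ref{tame}(iii) gives
\[
|w^\ep_{s,t}-\ep\log F_1|_2(y)\to0.
\]
Hence $w^\ep_{s,t}\to w$ uniformly on $V$, and it suffices to bound the derivatives of $\ep\log F_1$ at $y$.
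\medskip

\noindent\textbf{Step 2: The lower bound.} By \eqref{scaled}, $|\partial_yc_s(y,z)|\le C$ and $|\partial_y^2c_s(y,z)|\le C/s$ for $z\in Z$. The same bounds hold for $c^\ep_s$ if $\ep\le\ep_0(s)$. By Lemma \ref{tame}(i), the gradient of $\ep\log F_1$ at $y$ is bounded by $C$, and its Hessian is at least $-C/s$.
\medskip

\noindent\textbf{Step 3: The upper bound.} We use the linear coordinates $(y',v)$ given by $z=y'+sv$. By part (i), the coordinate Hessian of $u^\ep_t$ is at most $C$. Together with \eqref{scaled} and Proposition \ref{K}(iii), this shows that on $\{y\}\times\mathcal K$ the second derivative of $f^\ep$ in a direction $(\dot y,\dot v)$ is at most
\[
C|\dot y+s\dot v|^2-4c_1s|\dot v|^2+Cs\bigl(|\dot y|^2+|\dot y||\dot v|\bigr)+o(1)\bigl(|\dot y|^2+|\dot v|^2\bigr).
\]
We may assume that $2Cs_0\le c_1$, and that $\ep_0(s)$ is so small that the term $o(1)$ is at most $c_1s$. By Young's inequality, the expression is then at most
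\[
C'|\dot y|^2-c_1s|\dot v|^2,
\]
with $C'>0$ independent of $s$, $t$ and $\ep$.

So $f^\ep(y',z)-C'|y'|^2$ has negative definite Hessian on $\{y\}\times Z$. By continuity it is concave on $B\times Z$ for some ball $B$ around $y$. By Pr\'ekopa's theorem, $\ep\log F_1(y')-C'|y'|^2$ is concave on $B$. Thus the Hessian of $\ep\log F_1$ at $y$ is at most $2C'$.
\medskip

Since the gradients are bounded, the bounds on coordinate Hessians give the stated bounds on $\nabla^2w^\ep_{s,t}$. By the Arzel\`a--Ascoli theorem, they also improve uniform convergence to convergence in $C^1_{loc}(V)$.
\end{proof}

\section{Positivity and an application to optimal transport}\label{secT}

\subsection{Proof of Theorem \ref{threshold}}

Write $\hat\mu(\xi):=\int e^{\xi(v)}\,d\mu(v)$. For a linear function $u=\xi\in\op{int}(\C^*)$ we have
\[
T_tu=\xi-tH(\xi),\qquad\mu*e^{-u/\ep}=e^{-u/\ep}\,\hat\mu(\xi/\ep).
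\]
The convergence in (i) therefore means that
\begin{align}
\ep\log\hat\mu^\ep_t(\xi/\ep)\to tH(\xi)\qquad\text{for all }t>0,\ \xi\in\op{int}(\C^*).\label{laplace}
\end{align}
Condition (ii) is equivalent to $\beta\ge n-2$.

Assume (ii). For $\beta'\ge n-2$, the Riesz distribution $R_{\beta'}$, which is characterized by $\hat R_{\beta'}(\xi)=|\xi|_g^{-\beta'}$, is a positive measure on $\C$ \cite[Theorem VII.3.1]{FK}. Put
\[
\mu^\ep_t:=\delta_0+\sum_{j\ge1}\frac{\lambda^j}{j!}R_{j\beta}.
\]
Then $\hat\mu^\ep_t(\xi/\ep)=e^{tH(\xi)/\ep}$. So these are Radon measures, they form a convolution semigroup, and \eqref{laplace} holds.

Now assume (i), and fix $\tau>0$. Choose positive rational numbers $t_\ep$ with $t_\ep/\ep\to\tau$. Let $\pi^\ep$ be the image of $\mu^\ep_{t_\ep}$ under $v\mapsto v/\ep$. By the semigroup law and \eqref{laplace},
\[
\hat\pi^\ep(\xi)=\hat\mu^\ep_1(\xi/\ep)^{t_\ep}\to e^{\tau H(\xi)}.
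\]
Along some sequence $\ep\to0$, the measures $\pi^\ep$ therefore converge vaguely to a positive measure $\pi$. The bounds at covectors near $\xi$ make the measures $e^{\xi(v)}\,d\pi^\ep$ tight. Hence $\hat\pi=e^{\tau H}$ on $\op{int}(\C^*)$.

As $k\to\infty$, the value $\hat\pi(k\xi)$ stays bounded, so $\pi$ vanishes on the open half-space $\{\xi>0\}$. This holds for all $\xi\in\op{int}(\C^*)$, so $\pi$ is supported in $\C$. Applying the wave operator in the variable $\xi$, we find
\[
\Box_\xi e^{\tau H(\xi)}=\int-g(v,v)\,e^{\xi(v)}\,d\pi(v)\ge0.
\]
Divide by $\tau$ and let $\tau\to0$. This gives
\[
0\le\Box_\xi H=\theta\beta(\beta+2-n)\,|\xi|_g^{-\beta-2},
\]
so $\beta\ge n-2$.\qed

\subsection{The Schr\"odinger problem}

Entropy minimization relative to the heat kernel converges to quadratic optimal transport; see \cite{Leonard}. Proposition \ref{K} gives a Lorentzian version. Let $C(\mu_0,\mu_1)$ be the optimal transport cost for $c_1$. Let $\op{Ent}(\pi|R):=\int\log\frac{d\pi}{dR}\,d\pi$ if $\pi\ll R$, and $+\infty$ otherwise.

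\begin{corollary}[Zero-temperature limit]
Let $\mu_0,\mu_1$ be compactly supported probability measures that have an optimal coupling with support in $I^+$. Put $R^\ep:=\max\{K^\ep_1,0\}\,\mu_0\otimes\mu_1$. Then
\[
\lim_{\ep\to0}\ \ep\inf_\pi\op{Ent}(\pi|R^\ep)=C(\mu_0,\mu_1),
\]
where the infimum is over all couplings of $\mu_0$ and $\mu_1$.
\end{corollary}
\begin{proof}
A coupling $\pi\ll R^\ep$ is concentrated on $I^+$, and
\[
\ep\op{Ent}(\pi|R^\ep)=\int c^\ep_1\,d\pi+\ep\op{Ent}(\pi|\mu_0\otimes\mu_1).
\]
The last term is non-negative, so Proposition \ref{K}(i) gives the lower bound.

For the upper bound we use the block approximation of \cite{CDPS}. Partition both supports into finitely many Borel sets of small diameter. On each product of two such sets, replace the given optimal coupling by the multiple of $\mu_0\otimes\mu_1$ with the same mass. The result is a coupling with bounded density and compact support in $I^+$, and its cost is arbitrarily close to $C(\mu_0,\mu_1)$. Now apply Proposition \ref{K}(ii).
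\end{proof}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{tame}]
Part (i) follows by differentiating under the integral. Part (iii) follows by differentiating $\log(1+F_2/F_1)$ twice.

For (ii), normalize $F_1(y)=1$, put $\delta:=1/(2\Lambda)$, and differentiate along a unit speed $h$-geodesic through $y$. With $e:=F_1'$ we have $|e|\le\Lambda$ and $F_1''\ge e^2-\Lambda$. The sum $F:=F_1+F_2$ satisfies $|F-1|\le\delta\le\frac12$, $|F'|\le|e|+\delta$ and
\[
FF''-F'^2\ge(1-\delta)e^2-(1+\delta)(\Lambda+\delta)-(|e|+\delta)^2\ge-4\Lambda.
\]
Since $F\ge\frac12$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{series}]
Let $\varphi(\tau):=\tau-\tau\log\tau$ and $\varkappa:=\frac{n-1}2-2b$. By Stirling's formula, for $j\ge1$,
\[
\omega_j(w)=e_j\,j^\varkappa\exp\bigl((1+\beta)j_*\,\varphi(j/j_*)\bigr),
\]
where $e_j$ is independent of $w$ and tends to a limit $e_\infty>0$. We have $\varphi(1)=1$, $\varphi'(1)=0$, $\varphi''(1)=-1$ and
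\[
\varphi(\tau)\le1-c\min\{|\tau-1|,|\tau-1|^2\}.
\]
Since $\omega_0$ is constant, the sum in (ii) is $O(e^{(1+\beta)j_*-cj_*})$.

For $j\in\mathcal J$ put $\xi_j:=(j-j_*)/\sqrt{j_*}$. The ratio $\omega_j/(e_\infty j_*^\varkappa e^{(1+\beta)j_*})$ is at most $Ce^{-c\xi_j^2}$. It equals $e^{-(1+\beta)\xi_j^2/2}+o(1)$, uniformly for bounded $\xi_j$. Comparing Riemann sums of mesh $j_*^{-1/2}$ with Gaussian integrals gives (iii), and also $\Phi\sim c\,j_*^{\varkappa+1/2}e^{(1+\beta)j_*}$. This proves (i) and completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{law}]
Convergence, continuity and independence of $c$ follow from \eqref{resolvent} and Cauchy's theorem. If $a=k$ is a positive integer, we close the contour inside the parabola and obtain the residue $R^{(k-1)}(0)/(k-1)!=G^k$.

By the resolvent identity,
\[
G^aG^{a'}\phi=\frac1{(2\pi i)^2}\int_{\mathcal P_2}\int_{\mathcal P_1}z^{-a}w^{-a'}\,\frac{R(z)\phi-R(w)\phi}{z-w}\,dw\,dz.
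\]
For $z=\zeta^2$ and $w=\omega^2$ we have
\[
\frac{|dz|}{|z-w|}\le\Bigl(\frac1{|\zeta-\omega|}+\frac1{|\zeta+\omega|}\Bigr)|d\zeta|.
\]
By H\"older's inequality, $\int_{\mathcal P_2}|z|^{-a}|z-w|^{-1}|dz|$ is therefore bounded uniformly in $w\in\mathcal P_1$. The same holds with the two variables exchanged. With \eqref{resolvent}, both terms of the double integral converge absolutely. Closing the contours to the right, we get
\[
\frac1{2\pi i}\int_{\mathcal P_1}\frac{w^{-a'}}{z-w}\,dw=z^{-a'},\qquad\int_{\mathcal P_2}\frac{z^{-a}}{z-w}\,dz=0.
\]
Hence $G^aG^{a'}\phi=G^{a+a'}\phi$.
\end{proof}

\end{document}
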